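# Objective-Dependent Orders of Exact Penalization for Multiobjective Optimization Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local exact penalization of a multiobjective optimization problem with equilibrium constraints is studied when each of the $p$ objectives has its own penalty order. For semialgebraic data, the order vectors that fail to be exact are those lying strictly above a finite union of rational polytopes. The sets that occur are then determined for weak vector variational inequality constraints with $m\ge2$ affine criteria on a polyhedron, the number of variables being unrestricted. With convex semialgebraic upper-level data, they come precisely from polytopes of dimension at most $m-1$ in $[0,1]^p\setminus\{0\}$. With affine upper-level data, each polytope must moreover lie in an affine subspace of dimension at most $m-1$ through a vertex of the cube, and there is no further restriction. A corresponding classification is given for convex semialgebraic problems with affine complementarity constraints.

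## 1. Introduction

This paper is concerned with the multiobjective optimization problem with equilibrium constraints

(MOPEC)
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\in q(x)+Q(x),\quad x\in\Theta. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz, the vector-valued maps $g,h,q$ are continuously differentiable, the set-valued map $Q$ has a closed graph, and $\Theta\subset\mathbb R^n$ is closed. The feasible points are the zeros in $\Theta$ of the residual
$$T(x):=\|g_+(x)\|+\|h(x)\|+d\big((x,-q(x)),\operatorname{gph}Q\big). \tag{2}$$
A feasible point $\hat x$ is a local weak efficient solution if no nearby feasible point decreases all objectives. It is a local efficient solution if no nearby feasible point decreases one objective without increasing another.

The link between calmness and exact penalization is classical in scalar optimization; see Burke [1]. Luo et al. [2] obtained exact penalties of fractional order for subanalytic programs with equilibrium constraints. Jiao et al. [3] recently treated unbounded constraint sets, and Dolgopolik [4] studied multidimensional penalty parameters for a scalar objective. In the multiobjective case, Huang and Yang [5] related vector penalties to a calmness-type condition, and Han [6] investigated error bounds for merit functions. Zhu and Li [7] introduced calmness with order $\sigma>0$ for (MOPEC) and proved it equivalent to exactness of the penalty that adds $\rho T^\sigma$ to every objective. They applied their results to complementarity constraints and to weak vector variational inequality constraints.

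However, the objectives need not share one order. Since a higher order gives a milder penalty, one may try to improve the result of [7] by passing to
$$\min\ \big(f_1(x)+\rho T(x)^{\sigma_1},\dots,f_p(x)+\rho T(x)^{\sigma_p}\big)\quad\text{s.t.}\quad x\in\Theta. \tag{3}$$
The calmness condition of [7] describes only the diagonal of the set of exact vectors $\sigma=(\sigma_1,\dots,\sigma_p)$. We know of no earlier description of the whole set.

The aim of this work is to determine how far this improvement can go. Our main result, Theorem 13, concerns weak vector variational inequality constraints with $m\ge2$ affine criteria on a polyhedron. It lists all possible sets of exact order vectors, both for convex semialgebraic and for affine upper-level data. The restrictions depend on $m$ and not on the number of variables. Every set that they allow is attained with linear objectives and skew-symmetric criteria. For example, let $p\ge2$ and let all data be affine. Then the exactness condition
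$$\sigma_1+\dots+\sigma_p\le\tau$$
requires exactly $p$ criteria if $\tau=1$, and exactly $p+1$ criteria if $\tau\in(0,1)$ is rational. In particular, there can be a continuum of incomparable best order vectors.

The polyhedrality on which we build is essentially known. It extends the rationality of Łojasiewicz exponents [8] and is a local form of Alessandrini's theorem on logarithmic limit sets of semialgebraic sets [9]; see also [10]. We also use the dominant-monomial argument familiar from Bergman [11] and the skew-symmetric embedding of linear inequalities familiar from Tucker [12]. The new points are the restrictions imposed by the number of criteria and the constructions showing that they are the only ones.

The paper is arranged as follows. Section 2 collects tools from semialgebraic geometry. Section 3 derives restrictions on exact order vectors for (MOPEC). Section 4 shows that they are sharp for complementarity constraints and for weak vector variational inequality constraints.

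## 2. Notations and Preliminaries

All spaces carry the sum norm, and $e:=(1,\dots,1)$. Inequalities between vectors, including strict ones, are componentwise. We write $t^l:=\prod_jt_j^{l_j}$. The notation $\varphi\asymp\psi$ means $c\psi\le\varphi\le C\psi$ for constants $c,C>0$, and such constants may change from line to line. A rational polytope is the convex hull of a nonempty finite subset of $\mathbb Q^p$. For $A\subset\mathbb R^p_+$, put
$$A^\uparrow:=\{\sigma\in\mathbb R^p\mid \sigma>a\text{ for some }a\in A\}.$$

We use the Tarski–Seidenberg principle and the following facts from [13]. Closures and semialgebraic images do not increase the dimension of a semialgebraic set. A semialgebraic subset of $\mathbb R^k$ of dimension less than $k$ lies in the zero set of a nonzero polynomial. A positive semialgebraic function $\gamma$ on $(0,\varepsilon_0)$ satisfies $\gamma(\varepsilon)\asymp\varepsilon^a$ near $0$ for some $a\in\mathbb Q$.

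We also recall two facts about convex sets. A convex set covered by finitely many affine subspaces lies in one of them. By Hoffman's bound [14], the distance to a nonempty polyhedron is comparable to the largest violation of its defining inequalities.

The next result combines Hironaka's uniformization and monomialization theorems.

**Proposition 1** (see [15, Theorem 0.1 and Section 4]). *Let $X\subset\mathbb R^N$ be a compact semialgebraic set of dimension at most $k$, and let $\varphi_1,\dots,\varphi_j$ be polynomials. There are a compact real analytic manifold $M$, with components of dimension at most $k$, and an analytic map $\pi:M\to\mathbb R^N$ such that*
$$X\cap\{\varphi_1\cdots\varphi_j\ne0\}\subset\pi(M)\subset X.$$
*Moreover, every point of $M$ is the center of a chart in which each $\varphi_i\circ\pi$ is a monomial times a nowhere vanishing analytic function.*

Given $\sigma>0$, we call a sequence of points $(y,\varepsilon,x)\in\mathbb R^p\times\mathbb R\times\mathbb R^n$ a *$\sigma$-sequence* if $y>0$, $\varepsilon>0$, and $\varepsilon^{\sigma_i}/y_i\to0$ for all $i$. The component $x$ may be absent.

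**Lemma 2.** *Let $X\subset\mathbb R^p_+\times\mathbb R_+\times\mathbb R^n$ be compact and semialgebraic with $\dim X\le k$, and let $K$ be a closed subset of $X\cap\{\varepsilon=0\}$. There are a neighborhood $V$ of $K$ in $X$ and a finite union $A\subset\mathbb R^p_+$ of rational polytopes of dimension at most $k-1$ with the following properties.*

(i) *If $V$ contains a $\sigma$-sequence, then $\sigma\in A^\uparrow$.*

(ii) *If $\sigma\in A^\uparrow$, then some $\sigma$-sequence in $X$ converges to a point of $K$.*

(iii) *For each $a\in A$, there is a curve in $X$, parametrized by $s\in(0,1)$, along which $y_i\asymp s^{a_i}$ for all $i$ and $\varepsilon\asymp s$.*

*Proof.* Apply Proposition 1 to the functions $y_1,\dots,y_p,\varepsilon$. Cover $\pi^{-1}(K)$ by finitely many charts $U_\nu=\{u\mid |u_j|<1\ \forall j\}$, centered at points of $\pi^{-1}(K)$, on which
$$y_i\asymp\prod_j|u_j|^{E_{ij}},\qquad \varepsilon\asymp\prod_j|u_j|^{B_j}. \tag{4}$$
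The exponents are nonnegative integers, and $B\ne0$. Let $E^j$ be the $j$th column of $E$, and set
$$P_\nu:=\operatorname{conv}\{E^j/B_j\mid B_j>0\},\qquad A:=\bigcup_\nu P_\nu,\qquad V:=X\setminus\pi\Big(M\setminus\bigcup_\nu U_\nu\Big).$$
By compactness, $V$ is a neighborhood of $K$ in $X$.

A $\sigma$-sequence in $V$ has a subsequence that lifts to one chart. Take a sufficiently late term $u$. Put $w_j:=-\log|u_j|$ if $u_j$ occurs in (4), and $w_j:=0$ otherwise. Then $0\le Ew<\langle B,w\rangle\sigma$. After scaling $w$ so that $\langle B,w\rangle=1$, the point $a:=\sum_{B_j>0}w_jE^j$ belongs to $P_\nu$ and satisfies $a\le Ew<\sigma$. This proves (i).

Every $a\in P_\nu$ equals $Ew$ for some $w\ge0$ with $\langle B,w\rangle=1$. For fixed $\eta\in(0,1)$, the curve $u_j=\eta s^{w_j}$ proves (iii). If $a<\sigma$, then $\varepsilon^{\sigma_i}/y_i\to0$ along each of these curves as $s\to0$. A diagonal choice with $\eta\to0$ gives (ii). □

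## 3. Exact Order Vectors for (MOPEC)

In this section, we first describe the exact order vectors of semialgebraic problems. We then show how convexity and affinity restrict them. For a feasible point $\hat x$, we denote the decrease of the objectives by
$$y(x):=f(\hat x)-f(x).$$

**Definition 3.** Let $\hat x$ be a local weak efficient solution for (MOPEC). A vector $\sigma>0$ is an *exact order vector* at $\hat x$ if $\hat x$ is a local weak efficient solution for (3) for some $\rho>0$. The set of all $\sigma>0$ that are not exact is denoted by $\mathcal N(\hat x)$.

**Remark 4.** By [7, Theorem 13], calmness with a scalar order $\sigma_0$ means that $\sigma_0e$ is exact. Directly from the definition, $\sigma\in\mathcal N(\hat x)$ if and only if there is a sequence $x_k\to\hat x$ in $\Theta$ such that
$$y(x_k)>0,\qquad T(x_k)^{\sigma_i}/y_i(x_k)\to0\quad(i=1,\dots,p). \tag{5}$$
Local weak efficiency gives $T(x_k)>0$ for large $k$.

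**Theorem 5.** *Let all data of (MOPEC) be semialgebraic, and let $\hat x$ be a local weak efficient solution. Then $\mathcal N(\hat x)=A^\uparrow$ for a finite, possibly empty, union $A$ of rational polytopes in $\mathbb R^p_+\setminus\{0\}$. Moreover, for all sufficiently small $\delta>0$, any sequence in $\Theta$ satisfying (5) and $\|x_k-\hat x\|\le\delta$ forces $\sigma\in\mathcal N(\hat x)$.*

*Proof.* Choose $\delta_0>0$ such that no feasible $x$ with $\|x-\hat x\|\le\delta_0$ has $y(x)>0$. Apply Lemma 2 to
$$X:=\{(y(x),T(x),x)\mid x\in\Theta,\ \|x-\hat x\|\le\delta_0,\ y(x)\ge0\},\qquad K:=\{(0,0,\hat x)\}.$$
For small $\delta$, the set $V$ contains all points of $X$ with $\|x-\hat x\|\le\delta$. Parts (i) and (ii) of the lemma therefore give $\mathcal N(\hat x)=A^\uparrow$ and the last assertion. If $0\in A$, a cluster point of the curve in (iii) gives a feasible $x$ with $y(x)>0$, contrary to the choice of $\delta_0$. □

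When $A$ is nonempty, the best common order is thus $\min_{a\in A}\max_ia_i$. We next introduce the two classes of sets that appear in our classification.

**Definition 6.** A set $A$ is *$d$-admissible* if it is a finite, possibly empty, union of rational polytopes of dimension at most $d$ in $[0,1]^p\setminus\{0\}$. It is *anchored $d$-admissible* if these polytopes can be chosen so that each lies in an affine subspace of dimension at most $d$ that meets $\{0,1\}^p$.

**Theorem 7.** *In the setting of Theorem 5, let $\Theta$ and all $f_i$ be convex. Suppose that, for $x\in\Theta$ near $\hat x$,*
$$T(x)\asymp\min_{1\le\kappa\le N}\ \min_{\zeta\in Z}R_\kappa(\zeta,x), \tag{6}$$
*where $Z$ is a compact semialgebraic set of dimension $d$, and each $R_\kappa$ is nonnegative, continuous, semialgebraic, and convex in $x$. Then the following hold.*

(i) *$\mathcal N(\hat x)=A^\uparrow$ for a $d$-admissible set $A$.*

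(ii) *If $Z$ is a singleton, then $A$ can be chosen with at most $N$ points.*

(iii) *Suppose that $f$ is affine, $\Theta$ is polyhedral, and each $R_\kappa$ is a maximum of finitely many semialgebraic functions that are affine in $x$. Then $A$ can be chosen anchored $d$-admissible.*

*Proof.* If no $x\in\Theta$ has $y(x)>0$, take $A=\emptyset$. Otherwise, fix $\delta$ as in Theorem 5, so small that (6) holds on the compact convex set
$$\Omega:=\{x\in\Theta\mid\|x-\hat x\|\le\delta,\ y(x)\ge0\}.$$
By convexity, some $x^+\in\Omega$ has $y(x^+)>0$. Define
$$\Omega_\kappa(\zeta,\varepsilon):=\{x\in\Omega\mid R_\kappa(\zeta,x)\le\varepsilon\},$$
$$D_\kappa:=\{(\zeta,\varepsilon)\in Z\times(0,1]\mid\Omega_\kappa(\zeta,\varepsilon/2)\ne\emptyset\}.$$
On $D_\kappa$, consider the semialgebraic functions
$$\gamma_i(\zeta,\varepsilon):=\max\{y_i(x)\mid x\in\Omega_\kappa(\zeta,\varepsilon)\}. \tag{7}$$
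If $x\in\Omega_\kappa(\zeta,\varepsilon/2)$ and $c>0$ is a small constant, then $(1-c\varepsilon)x+c\varepsilon x^+\in\Omega_\kappa(\zeta,\varepsilon)$. Since each $y_i$ is concave and bounded on $\Omega$, we obtain
$$c\varepsilon\le\gamma_i(\zeta,\varepsilon)\le C\quad\text{on }D_\kappa. \tag{8}$$

Put $Y_\kappa:=\{(\gamma(\zeta,\varepsilon),\varepsilon)\mid(\zeta,\varepsilon)\in D_\kappa\}$. We claim that
$$\sigma\in\mathcal N(\hat x)\iff\text{some }Y_\kappa\text{ contains a }\sigma\text{-sequence}. \tag{9}$$
Let $x_k\to\hat x$ satisfy (5). Along a subsequence, the minimum in (6) is attained at $(\kappa,\zeta_k)$ with $\kappa$ fixed. Put $\varepsilon_k:=2R_\kappa(\zeta_k,x_k)\asymp T(x_k)$. For large $k$, we have $(\zeta_k,\varepsilon_k)\in D_\kappa$ and $\gamma(\zeta_k,\varepsilon_k)\ge y(x_k)$. This gives a $\sigma$-sequence.

Conversely, for $(\zeta,\varepsilon)\in D_\kappa$, choose one maximizer in (7) for each $i$ and let $\bar x$ be their average. Since $y\ge0$ on $\Omega$, convexity gives $T(\bar x)\le C\varepsilon$ and $y(\bar x)\ge\gamma(\zeta,\varepsilon)/p$. A $\sigma$-sequence in $Y_\kappa$ therefore yields a sequence in $\Omega$ satisfying (5). Theorem 5 completes the proof of (9).

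(i) Apply Lemma 2 to $X=\operatorname{cl}Y_\kappa$ and $K=X\cap\{\varepsilon=0\}$. Here $\dim X\le d+1$. Every $\sigma$-sequence in $X$ has $\varepsilon\to0$, so it eventually lies in $V$. It can also be approximated by a $\sigma$-sequence in $Y_\kappa$. Hence (9) gives $\mathcal N(\hat x)=A^\uparrow$, where $A$ is the union of the polytopes obtained for all $\kappa$. These have dimension at most $d$. By (8) and Lemma 2(iii), they lie in $[0,1]^p$. Finally, $0\notin A$, because Theorem 5 shows that some order vector is exact.

(ii) Now $D_\kappa$ is an interval of values of $\varepsilon$. If it does not accumulate at $0$, it contributes nothing to (9). Otherwise, $\gamma_i(\varepsilon)\asymp\varepsilon^{a_i^\kappa}$ near $0$ for a rational vector $a^\kappa$, and its contribution is $\{a^\kappa\}^\uparrow$. As in (i), $a^\kappa\in[0,1]^p\setminus\{0\}$.

(iii) Problem (7) is now a feasible and bounded linear program. Its constraints have the form $M(\zeta)x\le b(\zeta)+\varepsilon b'$ with $b'\ge0$. Its dual feasible set does not depend on $\varepsilon$. An optimal basic dual solution is determined by $\zeta$ and by its support, for which there are finitely many choices. Hence $D_\kappa$ is covered by finitely many semialgebraic sets on each of which
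$$\gamma_i(\zeta,\varepsilon)=\varphi_i(\zeta)+\varepsilon\chi_i(\zeta)\quad(i=1,\dots,p),$$
with semialgebraic functions $\varphi_i$ and $\chi_i\ge0$.

The same dual solution is feasible at level $\varepsilon/2$. Since $\Omega_\kappa(\zeta,\varepsilon/2)$ is nonempty, weak duality gives $\varphi_i+\varepsilon\chi_i/2\ge0$. Therefore
$$\tfrac12\max\{\varphi_i,\varepsilon\chi_i\}\le\gamma_i\le2\max\{\varphi_i,\varepsilon\chi_i\}. \tag{10}$$
Subdivide further according to which term is larger. On each resulting set $D$, there are $v\in\{0,1\}^p$ and positive semialgebraic functions $\omega_i$ such that
$$\gamma_i(\zeta,\varepsilon)\asymp\varepsilon^{v_i}\omega_i(\zeta).$$
Thus the argument of (i) applies with the sets
$$Y:=\big\{\big((\varepsilon^{v_i}\omega_i(\zeta))_i,\varepsilon\big)\mid(\zeta,\varepsilon)\in D\big\}$$
in place of $Y_\kappa$. Let $P$ be one of the polytopes obtained from such a set. It remains to show that $\dim\operatorname{span}(P-v)\le d$, which is clear if $d\ge p$.

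Let $I\subset\{1,\dots,p\}$ have $d+1$ elements. The image of $(\omega_i)_{i\in I}$ has dimension at most $d$. Hence there is a nonzero polynomial $\Pi$ such that
$$\Pi\big((y_i\varepsilon^{-v_i})_{i\in I}\big)=0\quad\text{on }\operatorname{cl}Y\cap\{\varepsilon>0\}.$$
Take $a\in P$ and the curve in Lemma 2(iii). Along it, the monomial of $\Pi$ with exponent $\mu$ has size comparable to $s^{\langle\mu,(a-v)_I\rangle}$. No single monomial can dominate all the others as $s\to0$. Thus $\langle\mu-\mu',(a-v)_I\rangle=0$ for two distinct exponents $\mu,\mu'$ of $\Pi$.

The convex set $P$ is covered by these finitely many hyperplanes, so it lies in one of them. Consequently, $\operatorname{span}(P-v)$ does not project onto $\mathbb R^I$. Since $I$ was arbitrary, its dimension is at most $d$. □

The following criterion will be used to verify our constructions.

**Proposition 8.** *Let $\hat x$ be feasible, and let $A\subset\mathbb R^p_+\setminus\{0\}$ be nonempty and compact. Assume the following.*

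(U) *There is $C>0$ such that, for all $x\in\Theta$ near $\hat x$ and all $\varepsilon\in(CT(x),1)$, some $a\in A$ satisfies $y_i(x)\le C\varepsilon^{a_i}$ for all $i$.*

(L) *For each $a\in A$, every neighborhood of $\hat x$ contains a curve $x(s)\in\Theta$ with $y_i(x(s))\asymp s^{a_i}$ for all $i$ and $T(x(s))=O(s)$ as $s\to0$.*

*Then $\hat x$ is a local weak efficient solution and $\mathcal N(\hat x)=A^\uparrow$. If $A\subset\operatorname{int}\mathbb R^p_+$, then $\hat x$ is a local efficient solution.*

*Proof.* For feasible $x$ near $\hat x$, let $\varepsilon\to0$ in (U). This gives $\min_iy_i(x)\le0$, and it gives $y(x)\le0$ if $A\subset\operatorname{int}\mathbb R^p_+$.

Suppose that $\sigma\notin A^\uparrow$. For $x\in\Theta$ near $\hat x$ with $T(x)>0$, apply (U) with $\varepsilon=2CT(x)$. The resulting $a$ has $a_i\ge\sigma_i$ for some $i$, so $y_i(x)\le C(2CT(x))^{\sigma_i}$. Hence $\sigma$ is exact.

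If $\sigma>a\in A$, then $T^{\sigma_i}/y_i\to0$ along the curves in (L). Hence $\sigma$ is not exact. □

## 4. Applications

We now show that Theorem 7 is sharp for the two kinds of constraints considered in [7]. Throughout this section, $\Theta$ is polyhedral and $h$ is affine. We say that the upper-level data are *convex* if all components of $f$ and $g$ are convex and semialgebraic, and *affine* if $f$ and $g$ are affine. The number $n$ of variables is unrestricted.

For rational $a\in(0,1)$, put $\Gamma_a(u):=\max\{u,0\}^{1/a}$. Also put $\Gamma_0(u):=0$ and $\Gamma_1(u):=u$. These functions are convex, semialgebraic, and continuously differentiable. For $u\in[0,1]$ and $\varepsilon\in(0,1)$,
$$\Gamma_a(u)\le\varepsilon\iff u\le\varepsilon^a. \tag{11}$$

### 4.1. Applications to (MOPCC)

Let $G,H:\mathbb R^n\to\mathbb R^l$ be affine, and consider

(MOPCC)
$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0,\quad x\in\Theta.$$
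This is (MOPEC) with $q=(G,H)$ and $Q(x)=\{-(z,z')\mid0\le z\perp z'\ge0\}$.

**Theorem 9.** *The sets $\mathcal N(\hat x)$ that occur for (MOPCC) with convex upper-level data and $l$ affine complementarity pairs are exactly the sets $A^\uparrow$, where $A$ consists of at most $2^l$ rational points of $[0,1]^p\setminus\{0\}$.*

*Proof.* The set $\operatorname{gph}Q$ is a union of $2^l$ polyhedra. Necessity therefore follows from Theorem 7(ii).

For the converse, $f=0$ realizes $A=\emptyset$. Otherwise, write $A=\{a^\nu\mid\nu\in\{0,1\}^l\}$, allowing repetitions. Let $x=(u^\nu)_\nu$ with $u^\nu\in\mathbb R^p$, let $\Theta$ be the nonnegative orthant, and let $\hat x=0$. Take the inequality constraints $\Gamma_{a_i^\nu}(u_i^\nu)\le0$, and set
$$f(x):=-\sum_\nu u^\nu,\qquad G_j(x):=\sum_{\nu_j=0}\langle e,u^\nu\rangle,\qquad H_j(x):=\sum_{\nu_j=1}\langle e,u^\nu\rangle.$$

Suppose that $x\in\Theta$, $\|x\|\le1$, and $T(x)<\varepsilon<1$. Then $\min\{G_j,H_j\}\le\varepsilon$ for every $j$. Any two indices $\nu$ differ in some coordinate, so at most one block has $\|u^\nu\|>\varepsilon$. By (11), some $\nu$ satisfies $y_i(x)\le\varepsilon^{a_i^\nu}+2^l\varepsilon$ for all $i$. This proves (U).

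For (L), take $u_i^\nu=\theta s^{a_i^\nu}$ with a small fixed $\theta>0$, and set the other blocks to zero. Proposition 8 completes the proof. □

**Remark 10.** In this class, if a common order $\sigma_0$ is exact, the penalty can be removed from all but $2^l$ objectives without lowering the order. Indeed, for each point $a^\kappa$ in the proof of Theorem 7(ii), retain one objective $i$ with $a_i^\kappa\ge\sigma_0$. The estimate $\gamma_i(\varepsilon)\le C\varepsilon^{\sigma_0}$ then excludes all nearby points that improve the penalized problem. The number $2^l$ is optimal: take $p=2^l$ and let $A$ be the set of unit coordinate vectors.

### 4.2. Applications to (MOPWVVI)

Let $F_1,\dots,F_m:\mathbb R^n\to\mathbb R^n$ be affine maps, called the criteria, and consider

(MOPWVVI)
$$\begin{aligned}\min\ &f(x)\\ \text{s.t. }&g(x)\le0,\quad h(x)=0,\quad x\in\Theta,\\ &\big(\langle F_j(x),x'-x\rangle\big)_{j=1}^m\notin-\operatorname{int}\mathbb R^m_+\quad\forall x'\in\Theta.\end{aligned}$$

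Let $\Delta$ be the unit simplex in $\mathbb R^m$, and put $F_\zeta:=\sum_j\zeta_jF_j$. Let $N_\Theta$ be the normal cone map of $\Theta$. A point $x\in\Theta$ satisfies the last constraint if and only if $0\in F_\zeta(x)+N_\Theta(x)$ for some $\zeta\in\Delta$; see [7, Section 4.2]. We therefore regard (MOPWVVI) as (MOPEC) with
$$q=0,\qquad Q(x)=\operatorname{conv}\{F_1(x),\dots,F_m(x)\}+N_\Theta(x).$$
Since the maps $F_\zeta$ have a common Lipschitz constant,
$$T(x)\asymp\|g_+(x)\|+\|h(x)\|+\min_{\zeta\in\Delta}d\big((x,-F_\zeta(x)),\operatorname{gph}N_\Theta\big). \tag{12}$$

To prescribe $\mathcal N(\hat x)$, we first divide an admissible set into simple pieces.

**Lemma 11.** *Every $d$-admissible set $A$ is a finite union of sets $v+LW$ of the following form. The point $v\in[0,1]^p$ is rational, $L$ is a $p\times k$ matrix with $0\le k\le d$ and rows $l_1,\dots,l_p$, and $W$ is one of*
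$$\{w\in\mathbb R^k_+\mid\langle\beta,w\rangle\le1\}\quad\text{(type I)},$$
$$\{w\in\mathbb R^k_+\mid\langle\beta,w\rangle\le1\le\langle\alpha,w\rangle\}\quad\text{(type II)}.$$
*Moreover, the following hold.*

(a) *$\beta>0$. In type II, $\alpha\ge\beta$ and $v\in\{0,1\}^p$.*

(b) *For each $i$, either $l_i\ge0$ or $l_i\le0$, and the latter holds if $v_i=1$. Also $b_i:=v_i\beta+l_i\ge0$.*

(c) *All entries of $\alpha,\beta,l_i,b_i$ are even integers.*

*If $A$ is anchored $d$-admissible, all the points $v$ can be taken in $\{0,1\}^p$.*

*Proof.* Let $P$ be one of the polytopes forming $A$. In the anchored case, choose $v\in\{0,1\}^p$ with $\dim\operatorname{span}(P-v)\le d$. Otherwise, choose a vertex $v$ of $P$ and cut $P$ by the closed orthants centered at $v$. Each part then contains $v$. In both cases we may assume that $P-v$ lies in one orthant.

The cone $\mathcal C$ generated by $P-v$ is rational and polyhedral, of dimension at most $d$. If $\mathcal C=\{0\}$, take type I with $k=0$. Otherwise, there are finite sets $\mathcal A,\mathcal B$ of rational linear forms such that
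$$P-v=\{z\in\mathcal C\mid\alpha(z)\ge1\ \forall\alpha\in\mathcal A,\quad\beta(z)\le1\ \forall\beta\in\mathcal B\}.$$
Here $\mathcal B\neq\emptyset$ by boundedness, and $\mathcal A=\emptyset$ exactly when $v\in P$.

Cover $\mathcal C$ by rational simplicial subcones on which $\max\mathcal B$ and, if present, $\min\mathcal A$ are given by single forms $\beta$ and $\alpha$. For one such cone, let its generators $z^1,\dots,z^k$ be the columns of $L$. Put $\beta_j:=\beta(z^j)$ and $\alpha_j:=\alpha(z^j)$. The corresponding part of $P$ is $v+LW$.

The ray through $z^j$ meets $P-v$ in a bounded set containing a nonzero point. Hence $\beta_j>0$ and, in type II, $\alpha_j\ge\beta_j$. This proves (a). It also shows that $v+z^j/\beta_j\in P\subset[0,1]^p$. Together with the orthant condition, this gives (b). Finally, multiplying the generators by a suitable positive integer gives (c). □

Now let $m\ge2$, and let $A$ be a nonempty $(m-1)$-admissible set. Number its pieces by $\nu=1,\dots,N$. We assign a different location in $\Delta$ to each piece.

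Choose rational numbers $0<c_1<\dots<c_N<1/m$. Let $\Lambda_\nu$ be the Lagrange interpolation polynomials for these nodes, and put $\psi_\nu:=2N\Lambda_\nu-1$. Since $\sum_\nu\psi_\nu=N$,
$$\max_\nu\psi_\nu\ge1\text{ everywhere},\qquad\psi_{\nu'}(c_\nu)=-1\quad(\nu'\ne\nu). \tag{13}$$

We use nonnegative variables $z=(\theta,y,u^1,\dots,u^N)$, where $\theta\in\mathbb R$ and $y,u^\nu\in\mathbb R^p$. For the piece $\nu$, put $t:=(\zeta_1-c_\nu,\dots,\zeta_k-c_\nu)$, and write $l_i=l_i^+-l_i^-$ for the decomposition into positive and negative parts. For all $i$, impose
$$\begin{aligned}
\psi_\nu(\zeta_1)\,t^\alpha\theta&\le0\quad\text{(type II only)},\\
y_i-t^{b_i}\theta&\le0,\\
\psi_\nu(\zeta_1)\,t^{l_i^-}y_i-t^{l_i^+}u_i^\nu&\le0,\\
\Gamma_{v_i}(u_i^\nu)&\le0.
\end{aligned} \tag{14}$$
Let $\mathcal E(\zeta,z)$ be the maximum of $0$ and all left-hand sides in (14), over all pieces.

**Lemma 12.** (i) *Let $\zeta\in\Delta$, $z\ge0$, $\|z\|\le1$, and $\mathcal E(\zeta,z)<\varepsilon<1$. Then some $a\in A$ satisfies $y_i\le2\varepsilon^{a_i}$ for all $i$.*

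(ii) *For each $a\in A$, there are $c,C>0$ with the following property. For all $\theta,s\in(0,1)$, there are $\zeta\in\Delta$ and $z\ge0$ such that*
$$\|z\|\le C\theta,\qquad y_i=c\theta s^{a_i}\ \ (i=1,\dots,p),\qquad\mathcal E(\zeta,z)\le Cs.$$

*Proof.* (i) By (13), choose $\nu$ with $\psi_\nu(\zeta_1)\ge1$. As all exponents are even, we may replace each $t_j$ by $|t_j|\in[0,1)$. From (11) and (14),
$$\theta t^\alpha<\varepsilon\ \ \text{(type II)},\qquad y_i<\theta t^{b_i}+\varepsilon,\qquad t^{l_i^-}y_i<t^{l_i^+}\varepsilon^{v_i}+\varepsilon. \tag{15}$$
These inequalities are strict, so we may perturb $t$ and assume that $t>0$.

Put $\theta':=1$ in type I and $\theta':=\theta$ in type II. If $\theta'\le\varepsilon$, then $y_i\le2\varepsilon$ and every $a\in A$ works. Otherwise, put
$$\varepsilon':=\varepsilon/\theta'\in(0,1),\qquad w_j:=\frac{\log t_j}{\log\varepsilon'}\ge0.$$
In type II, (15) gives $\langle\alpha,w\rangle\ge1$. Since $\theta'\le1$, we also have
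$$\theta'(\varepsilon')^r\le\varepsilon^r\qquad(0\le r\le1). \tag{16}$$

Suppose first that $\langle\beta,w\rangle>1$. By Lemma 11(a), $w':=w/\langle\beta,w\rangle$ belongs to $W$. Put $a:=v+Lw'\in A$. Since $b_i\ge0$, we have $\langle b_i,w\rangle\ge\langle b_i,w'\rangle=a_i$. The second inequality of (15), together with (16), gives $y_i\le2\varepsilon^{a_i}$.

Suppose now that $\langle\beta,w\rangle\le1$. Then $w\in W$, and we put $a:=v+Lw\in A$.

In type I, $\varepsilon^{v_i}t^{l_i}=\varepsilon^{a_i}$. The third inequality of (15) gives $y_i\le\varepsilon^{a_i}+\varepsilon$ if $l_i\ge0$. It gives $y_i\le2\varepsilon^{v_i}t^{l_i}$ if $l_i\le0$. Both bounds are at most $2\varepsilon^{a_i}$.

In type II, $v_i\in\{0,1\}$. If $v_i=0$, then $b_i=l_i$, so the second inequality gives $y_i\le\theta'(\varepsilon')^{a_i}+\varepsilon$. If $v_i=1$, then $l_i\le0$, so the third gives $y_i\le2\varepsilon t^{l_i}=2\theta'(\varepsilon')^{a_i}$. In both cases (16) completes the estimate.

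(ii) Write $a=v+Lw$ with $w\in W$ for a piece $\nu$. Put
$$\zeta_j:=c_\nu+\eta s^{w_j}\ \ (j\le k),\qquad\zeta_j:=c_\nu\ \ (k<j<m),\qquad\zeta_m:=1-\sum_{j<m}\zeta_j.$$
Choose $\eta>0$, independently of $s$, so small that $\zeta\in\Delta$ and, for all $\nu'\ne\nu$ and $j<m$,
$$\psi_{\nu'}(\zeta_1)<0,\qquad|\zeta_j-c_{\nu'}|\ge\eta.$$
Take the given $\theta$ as the first component of $z$, and set
$$y_i:=c\theta s^{a_i},\qquad u_i^\nu:=\theta s^{v_i},\qquad u^{\nu'}:=0\quad(\nu'\ne\nu).$$

For small $c>0$, independent of $\theta$ and $s$, all inequalities of the other pieces hold. For the piece $\nu$, we have
$$\langle b_i,w\rangle\le a_i,\qquad\langle l_i^-,w\rangle+a_i=\langle l_i^+,w\rangle+v_i.$$
Hence the second and third inequalities in (14) also hold for small $c$. The first left-hand side is at most $Cs$ because $\langle\alpha,w\rangle\ge1$. The fourth is at most $s$ by (11). □

We can now prove the main result.

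**Theorem 13.** *Let $m\ge2$, and consider (MOPWVVI) with $m$ affine criteria on a polyhedron.*

(i) *With convex upper-level data, the sets $\mathcal N(\hat x)$ that occur are exactly the sets $A^\uparrow$ with $A$ $(m-1)$-admissible.*

(ii) *With affine upper-level data, they are exactly the sets $A^\uparrow$ with $A$ anchored $(m-1)$-admissible.*

*Each such set is attained with $\hat x=0$, $\Theta=\mathbb R^n_+$, linear objectives, and linear skew-symmetric criteria. In (ii), no constraints $g,h$ are needed. If $A\subset(0,1]^p$, then $\hat x$ can also be made locally efficient. The necessity statements hold for $m=1$ as well.*

*Proof.* The set $\operatorname{gph}N_\Theta$ is a finite union of nonempty polyhedra. For the $\kappa$th one, let $R_\kappa(\zeta,x)$ be the maximum of $0$, the components of $g(x)$ and $\pm h(x)$, and the violations of its defining inequalities at $(x,-F_\zeta(x))$. By (12) and Hoffman's bound, (6) holds with $Z=\Delta$. Necessity follows from Theorem 7 with $d=m-1$.

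For sufficiency, $f=0$ again realizes $A=\emptyset$. Otherwise, form system (14). Let $g$ consist of the functions $\Gamma_{v_i}(u_i^\nu)$ with $0<v_i<1$. In the anchored case there are none. The remaining inequalities are linear in $z$ and polynomial in $\zeta$, so they can be written as
$$\sum_{|\mu|\le D}\zeta^\mu C_\mu z\le0$$
with constant matrices $C_\mu$.

Introduce nonnegative vectors $z^\mu$ for $|\mu|\le D$, with $z^0=z$, and consider
$$z^{\mu+e_j}=\zeta_jz^\mu\quad(|\mu|<D,\ j\le m),\qquad\sum_\mu C_\mu z^\mu\le0, \tag{17}$$
where $e_j$ is the $j$th unit vector. Put $\xi:=(z^\mu)_\mu$ and write each equation as two inequalities. Since $\sum_j\zeta_j=1$, system (17) takes the form $M(\zeta)\xi\le0$ with $M(\zeta)=\sum_j\zeta_jM_j$. Define
$$x:=(\xi,\lambda),\qquad\Theta:=\mathbb R^n_+,\qquad F_j(\xi,\lambda):=(M_j^{\mathsf T}\lambda,\,-M_j\xi),\qquad f(x):=-y.$$
The criteria are skew-symmetric, and $\hat x=0$ is feasible.

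All normals to $\Theta$ are nonpositive. Hence, for $x\in\Theta$,
$$d\big((x,-F_\zeta(x)),\operatorname{gph}N_\Theta\big)\ge\|(M(\zeta)\xi)_+\|. \tag{18}$$
Equality holds if $\lambda=0$, because then $(0,\min\{M(\zeta)\xi,0\})\in N_\Theta(x)$.

Let $x\in\Theta$, and let $\zeta$ attain the minimum in (12). By (18), all violations in (17) are $O(T(x))$. Induction on $|\mu|$ gives $\|z^\mu-\zeta^\mu z\|\le CT(x)$. Thus $\mathcal E(\zeta,z)\le CT(x)$, and Lemma 12(i) yields (U).

Conversely, given $\zeta\in\Delta$ and $z\ge0$, put $z^\mu:=\zeta^\mu z$ and $\lambda:=0$. Then $\|x\|\le C\|z\|$ and $T(x)\le C\mathcal E(\zeta,z)$. Lemma 12(ii), with small fixed $\theta$, yields (L). Proposition 8 completes the proof. □

The next corollary gives lower bounds on the number of criteria that hold in every dimension $n$.

**Corollary 14.** *Let $2\le k\le p$, and let $\tau\in(0,1]$ be rational. Consider problems (MOPWVVI), with affine criteria on a polyhedron, whose exact order vectors at some local weak efficient solution are precisely*
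$$\{\sigma>0\mid\sigma_1+\dots+\sigma_k\le\tau\}.$$
*With convex upper-level data, the least possible number of criteria is $k$. With affine upper-level data, it is $k$ if $\tau=1$ and $k+1$ if $\tau<1$.*

*Proof.* The prescribed set $\mathcal N(\hat x)$ is $P^\uparrow$, where
$$P:=\{a\in\mathbb R^p_+\mid a_1+\dots+a_k=\tau,\ a_i=0\text{ for }i>k\}.$$
The affine hull of $P$ has dimension $k-1$. It meets $\{0,1\}^p$ if and only if $\tau=1$. Theorem 13 therefore gives problems with the stated numbers of criteria.

Suppose that $A^\uparrow=P^\uparrow$ for an admissible set $A$, and let $a\in P$. Since $a+\eta e\in A^\uparrow$ for all small $\eta>0$, compactness gives $a'\in A$ with $a'\le a$. Since $a'+\eta e\in P^\uparrow$, we have $a'_1+\dots+a'_k\ge\tau$, and hence $a'=a$. Thus $P\subset A$.

It follows that one of the finitely many affine subspaces of dimension at most $m-1$ covering $A$ contains $P$. This gives $m\ge k$. In the anchored case with $\tau<1$, this subspace also contains a point outside the affine hull of $P$. This gives $m\ge k+1$. □

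**Corollary 15.** *Let $p\ge2$. Consider any semialgebraic (MOPEC) with $p$ objectives and any of its local weak efficient solutions. Its exact order vectors in $(0,1]^p$ coincide with those of some (MOPWVVI) with linear objectives and $p+1$ skew-symmetric criteria on an orthant. With affine data on a polyhedron, $p$ criteria do not always suffice.*

*Proof.* Take $A$ from Theorem 5. Replacing $A$ by $A\cap[0,1]^p$ does not change $A^\uparrow\cap(0,1]^p$. The new set is anchored $p$-admissible, so Theorem 13(ii) applies. For the last assertion, use Corollary 14 with $k=p$ and $\tau=1/2$. In that case, its lower bound uses only order vectors in $(0,1]^p$. □

**Remark 16.** Zhu and Li [7, Definition 23] define calmness for (MOPWVVI) after fixing one weight $\zeta$. In the problems of Theorem 13(ii), every system with a fixed weight is polyhedral. By Robinson's theorem [16] and [7, Theorem 10], that calmness condition therefore holds with order $1$ for every weight associated with $\hat x$. Nevertheless, the choice $A=\{\tau e\}$ shows that the best common order for the full constraint can be any rational $\tau\in(0,1]$, already for $m=2$. Calmness with a fixed weight thus gives no positive lower bound on the order of exact penalization of the full problem.

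## References

[1] J. V. Burke, "Calmness and exact penalization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 493–497, 1991.

[2] Z.-Q. Luo, J.-S. Pang, D. Ralph, and S.-Q. Wu, "Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints," *Mathematical Programming*, vol. 75, pp. 19–76, 1996.

[3] L. Jiao, T.-S. Pham, and N. V. Tuyen, "Exact penalty functions in optimization with unbounded constraint sets," arXiv:2507.03424, 2025.

[4] M. V. Dolgopolik, "Exact penalty functions with multidimensional penalty parameter and adaptive penalty updates," arXiv:2102.13632, 2021.

[5] X. X. Huang and X. Q. Yang, "Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization," *SIAM Journal on Optimization*, vol. 13, pp. 675–692, 2002.

[6] Y. Han, "Directional derivatives and error bounds of merit functions in vector optimization," arXiv:2607.18781, 2026.

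[7] S. Zhu and S. Li, "Exact penalization and necessary optimality conditions for multiobjective optimization problems with equilibrium constraints," *Abstract and Applied Analysis*, vol. 2014, Article ID 630547, 2014.

[8] J. Bochnak and J.-J. Risler, "Sur les exposants de Łojasiewicz," *Commentarii Mathematici Helvetici*, vol. 50, pp. 493–507, 1975.

[9] D. Alessandrini, "Logarithmic limit sets of real semi-algebraic sets," *Advances in Geometry*, vol. 13, pp. 155–190, 2013.

[10] X. Allamigeon, S. Gaubert, and M. Skomra, "Tropical spectrahedra," *Discrete & Computational Geometry*, vol. 63, pp. 507–548, 2020.

[11] G. M. Bergman, "The logarithmic limit-set of an algebraic variety," *Transactions of the American Mathematical Society*, vol. 157, pp. 459–469, 1971.

[12] A. W. Tucker, "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*, pp. 3–18, Princeton University Press, 1956.

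[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[15] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publications Mathématiques de l'IHÉS*, vol. 67, pp. 5–42, 1988.

[16] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.
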